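# A Short Proof of Uniqueness for Sampling of Sparse Wideband Analog Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bank of periodic sign mixers and lowpass filters can acquire a multiband signal far below its Nyquist rate. Mishali, Eldar and Tropp stated conditions under which the resulting samples determine the input. We derive all the conclusions of their theorem from one formula for the support and one subtraction. The argument covers known and unknown band locations together, allows sign patterns of even or odd length, and quotes no result from compressive sampling. One hypothesis must first be corrected. The printed statement asks for independent columns in the sign matrix $\mathbf S$, whereas its proof needs them in $\mathbf{SF}$, with $\mathbf F$ the Fourier matrix. Two examples show that the statement is false without this correction.

## I. Introduction

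A wideband receiver typically sees a few narrow transmissions separated by long stretches of empty spectrum. Such a *multiband* signal carries much less information than its Nyquist rate suggests, so it is natural to ask which low-rate measurements determine it.

For periodic nonuniform sampling, the question was studied by Feng and Bresler [1] and by Venkataramani and Bresler [2]. Mishali and Eldar [3] gave a uniqueness theorem in terms of the number and width of the bands. Mishali, Eldar and Tropp [4, Theorem 1] carried that theorem over to a bank of sign mixers, later named the modulated wideband converter [5].

This paper gives a simpler proof of the theorem of [4]. That theorem cannot be proved exactly as printed, because its third condition names the wrong matrix. We prove it with the condition on $\mathbf{SF}$, which is how the proof in [4] uses it. The later papers [5], [6] treat $\mathbf{SF}$ as the sensing matrix, and we claim no credit for this reading. No conclusion is weakened, and in the non-blind case we assume less than [4] does.

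Section II fixes the model and recalls the known proof. Section III derives the linear system and proves the theorem. Section IV gives the counterexamples, together with explicit signs that satisfy the corrected hypothesis.

## II. Formulation and Background

### A. Signal Model

The class $\mathcal M$ consists of the real signals $x\in L^2(\mathbb R)$ whose Fourier transform $X(f)=\int x(t)e^{-j2\pi ft}\,dt$ vanishes outside at most $2N$ intervals, called bands. Each band lies in $[-f_{\rm NYQ}/2,f_{\rm NYQ}/2]$ and has width at most $B$.

Since $X$ is defined only almost everywhere, a claim about every frequency requires a convention at the band edges. We take the bands to be open and set $X=0$ everywhere outside them. This changes no signal.

### B. Sparsity and the Known Proof

A vector is *$K$-sparse* if its support has at most $K$ elements. A family of vectors is *jointly $K$-sparse* if the union of their supports has at most $K$ elements. The phrase "every $K$ columns are independent" refers to all sets of at most $K$ columns.

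The simplest earlier proof known to us is the one in [4], which follows [3, Theorem 3 and Proposition 1]. Once the linear system is derived, it has four steps:

1. Count the nonzero unknowns at one frequency.
2. Count the spectrum slices that the bands meet, which gives joint sparsity.
3. For known bands, apply a pseudoinverse on the joint support.
4. For unknown bands, invoke the sparse uniqueness theorem of Donoho and Elad [7].

We keep two ideas from this route. One is that a short band contains at most one point of the aliasing lattice [3]. The other is to subtract two solutions, which is the standard idea behind [7].

## III. Sampling and Uniqueness

### A. Description

The sampler has $m$ channels. Fix a positive integer $M$ and put $T=M/f_{\rm NYQ}$. As in the theorem of [4], both the mixing period and the sampling interval equal $T$. We measure time in units of $T$, so that

$$T=1,\qquad f_{\rm NYQ}=M,\qquad \mathcal F_0=[-\tfrac12,\tfrac12].$$

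Channel $i$ multiplies the input by the $1$-periodic function $p_i$ that equals $\alpha_{ik}\in\{\pm1\}$ on $[k/M,(k+1)/M)$, for $0\le k<M$. It then applies the ideal filter with passband $\mathcal F_0$ and samples at the integers, producing $a_i[\ell]$. We write $\mathbf S=(\alpha_{ik})$.

### B. Analysis

For completeness we derive the system to which the theorem refers. The computation is that of [4], with an index set that serves both parities of $M$:

$$\Gamma_f=\begin{cases}\mathbb Z\cap[-M/2,\,M/2), & 0\le f\le \tfrac12,\\[2pt] \mathbb Z\cap(-M/2,\,M/2], & -\tfrac12\le f<0.\end{cases}$$

This set consists of $M$ consecutive integers. If $f\ge0$ and $n\notin\Gamma_f$, then $n\ge M/2$ or $n\le-(M+1)/2$. Hence $|f+n|\ge M/2$ and $X(f+n)=0$. The case $f<0$ is symmetric. The vectors

$$\mathbf x(f)=\big(X(f+n)\big)_{n\in\Gamma_f},\qquad f\in\mathcal F_0,$$

therefore contain the whole spectrum.

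Let $\omega=e^{j2\pi/M}$. Integration over the $M$ constant pieces of $p_i$ gives

$$c_{in}:=\int_0^1p_i(t)e^{j2\pi nt}\,dt=d_n\sum_{k=0}^{M-1}\alpha_{ik}\,\omega^{kn},\qquad d_n=\int_0^{1/M}e^{j2\pi nt}\,dt. \tag{1}$$

Since $p_i$ has Fourier series $\sum_n c_{in}e^{-j2\pi nt}$, the transform of $p_ix$ on $\mathcal F_0$ is

$$y_i(f)=\sum_{n\in\Gamma_f}c_{in}X(f+n).$$

To justify this, replace $p_i$ by its Fejér means. They are bounded by $1$ and converge to $p_i$ away from its jumps, so their products with $x$ converge to $p_ix$ in $L^2$.

The samples $a_i[\ell]=\int_{\mathcal F_0}y_i(f)e^{j2\pi f\ell}\,df$ are the Fourier coefficients of $y_i$. Knowing them is thus the same as knowing $\mathbf y=(y_i)$ almost everywhere. By (1),

$$\mathbf y(f)=\mathbf{SFD}\,\mathbf x(f),\qquad \mathbf F=(\omega^{kn})_{0\le k<M,\ n\in\Gamma_f},\qquad \mathbf D=\operatorname{diag}(d_n)_{n\in\Gamma_f}. \tag{2}$$

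For every $f$, the matrix $\mathbf F$ is the discrete Fourier matrix up to the order of its columns. The matrix $\mathbf D$ is invertible, because $d_0=1/M$ and $d_n=(\omega^n-1)/(j2\pi n)\ne0$ for $0<|n|\le M/2$. For odd $M$, the set $\Gamma_f$ does not depend on $f$, and (2) is the system written out in [4].

### C. Parameter Selection and Uniqueness

**Theorem 1 (Uniqueness).** *Let $x\in\mathcal M$ be sampled as above, with $M\le f_{\rm NYQ}/B$ even or odd.*

1. *(Sparsity.) Each $\mathbf x(f)$ is $2N$-sparse, and the family $\{\mathbf x(f):f\in\mathcal F_0\}$ is jointly $4N$-sparse.*
2. *(Blind.) If every $4N$ columns of $\mathbf{SF}$ are independent, then for every $f\in\mathcal F_0$ the only $2N$-sparse solution of (2) is $\mathbf x(f)$.*
3. *(Non-blind.) If every $2N$ columns of $\mathbf{SF}$ are independent, then for every $f\in\mathcal F_0$ the only solution of (2) supported on $\{n: f+n\text{ lies in a band}\}$ is $\mathbf x(f)$.*

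**Proof.** In our units $B\le1$, so the bands lie in $2N$ intervals $[b_r,b_r+1)$. For an integer $n$, the point $f+n$ lies in the $r$th interval exactly when $n=\lceil b_r-f\rceil$. Hence

$$\operatorname{supp}\mathbf x(f)\subseteq J(f):=\{\lceil b_r-f\rceil:1\le r\le2N\}. \tag{3}$$

Each ceiling takes two values as $f$ crosses the unit interval $\mathcal F_0$, so (3) gives both claims of part 1.

If $\mathbf z$ also solves (2), then $\mathbf D(\mathbf z-\mathbf x(f))$ is a null vector of $\mathbf{SF}$ supported in $J(f)\cup\operatorname{supp}\mathbf z$. This set has at most $4N$ elements in part 2 and equals $J(f)$ in part 3. In either case the null vector is zero, and so $\mathbf z=\mathbf x(f)$. ∎

It follows that the samples determine the analog input. Two signals of $\mathcal M$ with equal samples, and with the same bands in the non-blind case, have the same $\mathbf y(f)$ for almost every $f$. By the theorem their spectra agree almost everywhere.

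The theorem of [4] also lists the conditions $m\ge4N$ (blind) and $m\ge2N$ (non-blind). We need not assume them. They follow from the column hypotheses when $M\ge4N$ and $M\ge2N$, respectively, and Section IV-B shows that both values of $m$ are attained.

Compared with Section II-B, formula (3) replaces the two counts. The subtraction replaces both the pseudoinverse and the appeal to [7]. The shorter argument also settles two cases that [4] leaves incomplete:

- **Known bands with $2N$ channels.** The pseudoinverse in [4] acts on as many as $4N$ columns, so it can require $4N$ channels. Working at one frequency, as [2], [3] do for nonuniform sampling, involves only $2N$ columns.
- **Even $M$.** For this case [4] refers to a figure. The treatment in [5] uses a fixed list of $L$ slices and requires $M\ge L$, which excludes even $M=Tf_{\rm NYQ}$ because then $L=M+1$. The apparent obstacle is that the indices $\pm M/2$ give the same Fourier column. They never occur together in $\Gamma_f$, so our proof has no separate case.

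## IV. Examples

### A. The Hypothesis Cannot Be Placed on $\mathbf S$

Take $B=1$ and let $g(t)=\operatorname{sinc}^2(t/4)$, where $\operatorname{sinc}t=\sin(\pi t)/(\pi t)$. Its transform $G$ vanishes outside $(-\frac14,\frac14)$. Both examples below meet all three printed conditions of [4]: $M\le f_{\rm NYQ}/B$, $m\ge4N$, and every $4N$ columns of $\mathbf S$ are independent.

**Example 1 (any $N$, known bands).** Let $M=4N+2$ and $m=M-1$. The sign vectors with zero sum span the zero-sum hyperplane, since each $2(\mathbf e_k-\mathbf e_l)$ is a difference of two of them. Choose $m$ independent ones as the rows of $\mathbf S$.

The null space of $\mathbf S$ is spanned by the all-ones vector, which has more than $4N$ nonzero entries. Thus every $4N$ columns of $\mathbf S$ are independent. However, the all-ones vector is column $n=0$ of $\mathbf F$, so that column of $\mathbf{SF}$ vanishes. By (2), every multiple of $g$ produces zero samples. Uniqueness fails even when the band is known.

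**Example 2 (odd $M$, $m=4N$).** Let $N=1$, $M=5$, and

$$\mathbf S=\begin{pmatrix}1&1&1&1&1\\1&-1&-1&1&-1\\-1&1&-1&1&-1\\-1&-1&1&1&-1\end{pmatrix}.$$

Adding the first row to the others shows that the null space is spanned by $\mathbf v=(1,1,1,-1,-2)^{\mathsf T}$. Hence every four columns are independent.

Put $\mathbf z=(\mathbf{FD})^{-1}\mathbf v\ne0$. Since $\mathbf v$ is real with zero sum and $d_{-n}=\overline{d_n}$, we have $z_0=0$ and $z_{-n}=\overline{z_n}$. The signals

$$x_n(t)=2\operatorname{Re}\big(z_ne^{j2\pi nt}\big)\,g(t),\qquad n=1,2,$$

both belong to $\mathcal M$. Their sum has $\mathbf x(f)=G(f)\mathbf z$, and therefore $\mathbf y(f)=G(f)\mathbf{Sv}=0$. So $x_1$ and $-x_2$ are distinct members of $\mathcal M$ with identical samples.

### B. Signs That Satisfy the Corrected Hypothesis

Let $M\ge3$ and $m\le M$. For $1\le i\le m$, set $\alpha_{ik}=-1$ if $k=i-1$ and $\alpha_{ik}=1$ otherwise. Then

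$$(\mathbf{SF})_{in}=\lambda_n\,\omega^{(i-1)n},\qquad \lambda_0=M-2,\qquad \lambda_n=-2\quad(n\ne0).$$

This is a Vandermonde matrix with distinct nodes $\omega^n$ and nonzero column factors, so every $m$ columns are independent. Theorem 1 thus applies with $m=4N$ in the blind case and $m=2N$ in the non-blind case, whenever $M\ge\max(m,3)$.

The construction is the analogue of the consecutive-coset pattern in nonuniform sampling [1], [2]. Cyclic shifts of one mixing sequence also appear in [8]. We make no claim that these signs are well conditioned.

## V. Conclusions

At baseband frequency $f$, a band starting at $b$ can occupy only the index $\lceil b-f\rceil$. This formula and one subtraction prove the uniqueness theorem of [4], once its column hypothesis is placed on $\mathbf{SF}$. The earlier proof was already short, and ours rests on the same elementary ideas. The gain is that four steps become two, no sparse recovery theorem is quoted, and even $M$ and the $2N$-channel non-blind case need no further work.

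## References

[1] P. Feng and Y. Bresler, "Spectrum-blind minimum-rate sampling and reconstruction of multiband signals," in *Proc. IEEE ICASSP*, 1996, pp. 1688–1691.

[2] R. Venkataramani and Y. Bresler, "Perfect reconstruction formulas and bounds on aliasing error in sub-Nyquist nonuniform sampling of multiband signals," *IEEE Trans. Inform. Theory*, vol. 46, no. 6, pp. 2173–2183, 2000.

[3] M. Mishali and Y. C. Eldar, "Blind multi-band signal reconstruction: Compressed sensing for analog signals," arXiv:0709.1563, 2007.

[4] M. Mishali, Y. C. Eldar, and J. A. Tropp, "Efficient sampling of sparse wideband analog signals," arXiv:0901.3950, 2009.

[5] M. Mishali and Y. C. Eldar, "From theory to practice: Sub-Nyquist sampling of sparse wideband analog signals," *IEEE J. Sel. Topics Signal Process.*, vol. 4, no. 2, pp. 375–391, 2010; arXiv:0902.4291.

[6] M. Mishali and Y. C. Eldar, "Expected RIP: Conditioning of the modulated wideband converter," arXiv:0909.5179, 2009.

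[7] D. L. Donoho and M. Elad, "Optimally sparse representation in general (nonorthogonal) dictionaries via $\ell^1$ minimization," *Proc. Natl. Acad. Sci.*, vol. 100, pp. 2197–2202, 2003.

[8] J. Zhang, N. Fu, and X. Peng, "Compressive circulant matrix based analog to information conversion," *IEEE Signal Process. Lett.*, vol. 21, no. 4, pp. 428–431, 2014.
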